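# Multiscale Momentum with Sphere Constraints Reaches the Computational Threshold of Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow momentum under a sphere constraint accelerates LLM pretraining, but the theory behind it concerns quadratic losses, where momentum only changes the speed of convergence. We show that on a nonconvex landscape it can determine whether the signal is found at all. In order-$p$ tensor PCA in dimension $d$, the known guarantees for gradient descent, Langevin dynamics and online SGD require about $d^{p-1}$ samples, whereas the conjectured limit of efficient algorithms is $d^{p/2}$. We prove that SGD on the sphere with one slow momentum buffer reaches this limit, up to a constant for odd $p$ and a polylogarithm for even $p$. Starting from any point, its last iterate attains squared error $O(d/n)$ from $n$ samples. All hyper-parameters are constant, and there is no injected noise, modified loss, spectral step or restart. We also determine the critical gain of the slow momentum, including its exact constant. Below this gain, the iterate remains uncorrelated with the signal for any polynomial number of steps.

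## 1 Introduction

Stochastic optimizers must follow a weak signal along flat directions while their gradients consist mostly of noise. Zhu, Fang, Wang and Yuan [1] approach this problem by adding a slowly decaying momentum to a fast update and constraining the weights to a sphere. Their experiments show that the two ingredients reinforce each other. Their analysis treats unconstrained linear regression, where slow momentum rescales the learning rate of the flat directions. It leaves open what the combination can do on a nonconvex landscape.

Tensor PCA is the standard model of such a landscape. We observe $Y_i=(w^\star)^{\otimes p}+Z_i$ for $i\le n$, with $p\ge3$ and Gaussian noise $Z_i$. We minimize the average of $\ell_i(w)=-\frac1p\langle Y_i,w^{\otimes p}\rangle$ over the unit sphere. The signal direction is flat near a random point, and the noise creates many spurious minima. A large learning rate escapes these minima but erases the signal. A small one preserves the signal but is exposed to the minima. We therefore ask:

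**Can two momentum timescales resolve this conflict and reduce the amount of data needed to learn?**

We answer affirmatively for the recursion
$$m_k=(1-\alpha)m_{k-1}+g_k,\qquad w_{k+1}=\mathsf{Norm}\big(w_k-\eta(g_k+\chi m_k)\big),\tag{1}$$
where $g_k$ is the gradient of one randomly chosen sample. This is the recursion analyzed in [1], with $\alpha_{\rm fast}=1$, $\alpha_{\rm slow}=\alpha$ and $Q=I$, followed by the sphere retraction. We make three contributions.

- **Recovery at the computational threshold.** From $Cd^{p/2}$ samples for odd $p$, or $d^{p/2}\log^Cd$ for even $p$, the last iterate of (1) reaches squared error $O(d/n)$ from every initialization. To our knowledge, this is the first such guarantee for the iterate of a time-homogeneous optimizer on the original loss.
- **An exact phase transition.** Recovery occurs when the gain $\chi/\alpha$ exceeds $\Gamma_c\,d^{(p-1)/2}$ and fails below it. The constant $\Gamma_c$ is explicit.
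- **Averaging under data reuse.** The noise that smooths the landscape comes from the samples that create it. We control this dependence in discrete time, without a diffusion approximation.

### 1.1 Notations

Let $\mathsf{Norm}(x)=x/\|x\|$, with any fixed unit vector assigned to $x=0$. For a tensor $T$, we write $T^s$ for its symmetrization, $T[\cdot]$ for contraction, and $\|T\|_F$, $\|T\|_{\rm op}$ for its Frobenius and injective norms. The Lipschitz constant of $f$ on the unit sphere is $\operatorname{Lip}f$. Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$.

## 2 Preliminaries and Related Works

**Momentum with several timescales.** QHM [2] and AdEMAMix [3] combine fast and slow gradient averages; before retraction, (1) has the QHM form. On quadratic losses, suitable memory improves scaling exponents [4, 5]. For a nonconvex matrix–tensor model, a mean-field analysis found that heavy-ball and Nesterov momentum leave the recovery threshold unchanged [6]. Graldi et al. [7] attribute much of AdEMAMix's benefit to growth of the weight norm. The effect proved here occurs at a fixed norm.

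**Thresholds in tensor PCA.** The model is due to Richard and Montanari [8]. Spectral methods work at $n\asymp d^{p/2}$ up to logarithms [8, 9], and low-degree lower bounds indicate that this exponent is optimal [10]. Gradient descent and Langevin dynamics succeed above the exponent $p-1$. Below it, a free-energy well traps suitably initialized Langevin dynamics [11]. Online SGD also has exponent $p-1$ [12].

**Closing the gap by modifying the method.** Explicit smoothing reaches $d^{p/2}$ [13, 14, 15], and the smoothing scale $d^{-1/4}$ used below comes from this line of work. Matrix overparameterization gives $\widetilde O(d^{\lceil p/2\rceil})$ [16]. The closest results use time averages of Langevin dynamics.

Wei, Damian and Lee [17] showed that injected noise and averaging emulate smoothing. They return an average or an eigenvector of a second moment, and add a second algorithm to reach $d^{p/2}$ for odd $p$. They conjectured that sampling noise could replace injected noise, and identified the data-dependent stationary law as an obstacle. Das and Schramm [18] reach the threshold by annealing and restarting from an ergodic average, with a separate procedure for even $p$.

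We build on their idea of smoothing by time averages. In (1), however, the average continually feeds back into the iterate, as in self-interacting diffusions [19]. This feedback produces both the phase transition and last-iterate recovery.

## 3 An Illustrative Calculation

This section is heuristic. Put $\mu_k=-\eta\chi(1-\alpha)m_{k-1}$, $\gamma=\eta(1+\chi)$, $\beta=\eta\chi(1-\alpha)$ and $G_i=-\nabla\ell_i$. If $i_k$ is the sampled index, then (1) is exactly
$$w_{k+1}=\mathsf{Norm}\big(w_k+\mu_k+\gamma G_{i_k}(w_k)\big),\qquad \mu_{k+1}=(1-\alpha)\mu_k+\beta G_{i_k}(w_k).\tag{2}$$

**The fast scale smooths.** Take $\eta=h\sqrt{p/d}$, so that a gradient step has length about $h$, and set $\vartheta=\sqrt{1+h^2}-1$. While $\mu$ is small, $w$ behaves like $\mu/\vartheta$ plus a random unit vector.

Near the equator, the signal gradient has slope $d^{-(p-2)/2}$. The empirical noise gradient has slope $\sqrt{d/n}$, and comparing the two gives the threshold $d^{p-1}$. Averaging over $w$ with $\|\mu\|\le d^{-1/4}$ multiplies the noise slope by $d^{-(p-2)/4}$. The same comparison then gives $d^{p/2}$.

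**The slow scale amplifies.** The overlap $b=\langle\mu,w^\star\rangle$ has drift $\beta\bar S(b)-\alpha b$, where
$$\bar S(b)=\mathbb E\big(b/\vartheta+\zeta/\sqrt d\big)^{p-1},\qquad\zeta\sim\mathcal N(0,1).\tag{3}$$
It escapes when this drift is positive for all $b>0$. Eventually $\mu$ dominates (2), and the retraction suppresses the fast noise. No learning rate decay is needed.

## 4 Obstacles with Naive Averaging

Three difficulties separate this calculation from a proof.

First, the fast chain reuses the data and has no explicit invariant law. Individual gradients have norm about $\sqrt d$, yet their average is needed to accuracy $d^{-(p-1)/2}$ or better. We expand the chain around one driven by fresh samples and bound all orders of the expansion.

Second, for odd $p$ the buffer first moves a distance of order $d^{-1/4}$ in a noise direction, while the transition is decided at scale $d^{-1/2}$. We subtract a signal-free reference trajectory.

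Third, for even $p$ the buffer starts at a saddle, and only one of its $d$ noise coordinates helps it escape. We isolate that coordinate with a Krylov seminorm.

## 5 Theoretical Analysis

### 5.1 Problem Formulation

Let $w^\star\in\mathbb R^d$ be a unit vector, and let the $Z_i$ have independent $\mathcal N(0,1)$ entries. In (1), take $m_{-1}=0$ and the Euclidean gradient $g_k=\nabla\ell_{i_k}(w_k)$, with indices drawn independently and uniformly from $\{1,\dots,n\}$. The unit vector $w_0$ is arbitrary and may depend on the data.

**Assumption 5.1 (Hyper-parameters).** Fix $p\ge3$, $\Gamma>0$ and $0<h\le h_0$, where $h_0$ is a small constant depending only on $p$. Set
$$\eta=h\sqrt{p/d},\qquad \chi=d^{-(p+1)/2}\log^{-4}d,\qquad \chi/\alpha=\Gamma d^{(p-1)/2}.$$

Define
$$c_p=\inf_{x>0}\frac{\mathbb E(x+\zeta)^{p-1}}{x},\qquad \Gamma_c=\frac{\sqrt{1+h^2}-1}{c_p\,h\sqrt p}.$$
For example, $c_3=2$, and $c_p=(p-1)!!$ for even $p$.

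### 5.2 Theoretical Results

**Theorem 5.2 (Recovery and Critical Gain).** Suppose Assumption 5.1 holds with $\Gamma\ne\Gamma_c$, and fix $A>p$. There is $C=C(p,h,\Gamma)$ such that the following holds whenever $n\le d^{p-1}$ and
$$n\ge Cd^{p/2}\quad(p\text{ odd}),\qquad n\ge d^{p/2}\log^Cd\quad(p\text{ even}).$$

1. **(Recovery).** If $\Gamma>\Gamma_c$, then with high probability
$$\|w_k-w^\star\|^2\le Cd/n\qquad\text{for all }\ d^p\log^9d\le k\le d^A.$$
For even $p$, this holds for one of the two equivalent signs of $w^\star$.

2. **(Failure).** If $\Gamma<\Gamma_c$, then
$$\max_{\log d\le k\le d^A}\mathbb E|\langle w_k,w^\star\rangle|\to0.$$
The same holds if the slow momentum is removed by setting $\chi=0$.

**Remark 5.3 (Optimality).** The sample mean is a sufficient statistic. The model is therefore equivalent to one spiked tensor with signal strength $\sqrt n$, and $n\asymp d^{p/2}$ is the usual threshold $d^{p/4}$. The error $d/n$ is the parametric rate. The method stores two vectors and evaluates one sample gradient per step.

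## 6 Conclusion and Discussion

On the sphere, two timescales let an optimizer smooth a rough landscape while accumulating a weak signal. In tensor PCA this is enough to reach the conjectured computational threshold. The ratio $\chi/\alpha_{\rm slow}$, which sets the size of the speedup in [1], here separates recovery from failure.

The result has limits. The gain is in data: our $\widetilde O(d^p)$ steps exceed the $\widetilde O(d^{p-1})$ steps of online SGD with fresh samples. The failure statement concerns the learning rates of Assumption 5.1, and we do not prove failure of every single-timescale method. We also do not treat preconditioning, flat-direction projection or parallel transport.

## Appendix A Proof

**Notations.** Write $a(x)=\langle x,w^\star\rangle$, $x^\perp=x-a(x)w^\star$, $a_k=a(w_k)$, $b=a(\mu)$ and $b_k=a(\mu_k)$. Then
$$G_i(w)=a(w)^{p-1}w^\star+\xi(Z_i,w),\qquad \xi(Z,w)=Z^s[w^{\otimes(p-1)}].$$
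Let $\widehat G$ and $\bar Z$ be the sample averages, and put $\bar\xi=\xi(\bar Z,\cdot)$.

We replace $h$ by $(1+\chi)h$, so that $\gamma=h\sqrt{p/d}$. This changes $\Gamma_c$ by $o(1)$. With $\kappa=d^{-(p-2)/2}$,
$$\beta\asymp\frac{\kappa}{d^2\log^4d},\qquad \alpha\asymp\frac1{d^p\log^4d},\qquad \tau:=\frac\alpha\beta=(1+o(1))\frac{\Gamma_c}{\Gamma}\inf_{b>0}\frac{\bar S(b)}b\asymp\kappa.\tag{4}$$

We write the sample size condition as $n\ge d^{p/2}/\delta^2$. Here $\delta$ is a small constant for odd $p$ and a negative power of $\log d$ for even $p$. The letter $L$ denotes a factor $C\log^{C(p)}d$. None of $c,C,L$ depends on $\delta$, which is chosen last.

**Truncation.** Choose $C_0$ so that a standard Gaussian tensor lies in $\mathcal C=\{\|Z\|_{\rm op}\le C_0\sqrt d\}$ with probability at least $1-e^{-d}$. Replace each $Z_i$ by its Euclidean projection onto $\mathcal C$. With high probability this changes no sample. The projection is odd, 1-Lipschitz and equivariant under orthogonal maps.

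Choose $h_0\le1$ so that $\gamma(1+C_0\sqrt d)\le1/4$. By Lemma A.7, with high probability
$$\sup_w\|\bar\xi(w)\|\le C\sqrt{d/n},\qquad \operatorname{Lip}\widehat G\le C.$$

**Transition operators.** For fixed $\|\mu\|\le1/4$, define
$$K_if(w)=f\big(\mathsf{Norm}(w+\mu+\gamma G_i(w))\big),\qquad P=\mathbb EK_i,\qquad \widehat P=\frac1n\sum_iK_i.$$
Thus $P$ uses fresh samples and $\widehat P$ reuses the data. A superscript $0$ means that the spike term $a^{p-1}w^\star$ is deleted.

The vector being normalized has norm at least $1/2$. Hence, for 1-Lipschitz $f$,
$$\operatorname{Lip}K_if\le C,\quad \|K_{i,\mu}f-K_{i,\mu'}f\|_\infty\le C\|\mu-\mu'\|,\quad \|K_if-K_i^0f\|_\infty\le Cd^{-1/2}.\tag{5}$$
The same bounds hold for $P$ and $\widehat P$. Lemmas A.1–A.4 assume $\|\mu\|,\|\mu'\|\le r_0$, for a constant $r_0\le h^2/8$.

We begin with the fresh-sample chain, using the contraction method of [20].

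**Lemma A.1 (Contraction).** There is $\rho<1$ with $\operatorname{Lip}Pf\le\rho\operatorname{Lip}f$. Hence $P$ has a unique invariant law $\pi_\mu$. For 1-Lipschitz $f$ and fixed $j$,
$$|\pi_\mu f-\pi_{\mu'}f|\le C\|\mu-\mu'\|,\quad |\pi_\mu f-\pi^0_\mu f|\le Cd^{-1/2},\quad \|f-\pi_\mu f\|_{L^j(\pi_\mu)}\le C_jd^{-1/2}.$$
The corresponding statements hold for $P^0$, and $\pi_0^0$ is uniform.

*Proof.* Before truncation, $\xi(Z,w)$ is Gaussian with covariance $\frac1p(I+(p-1)ww^\top)$. A step therefore has the law of $\mathsf{Norm}(x)$, where
$$x=\big(1+\gamma\zeta_0\sqrt{1-1/p}\big)w+\mu+\gamma a(w)^{p-1}w^\star+h\boldsymbol\zeta/\sqrt d\tag{6}$$
and $(\zeta_0,\boldsymbol\zeta)$ is standard Gaussian in $\mathbb R^{1+d}$. Use the same Gaussian vector for two points $w,w'$. Then
$$\|\mathsf{Norm}\,x-\mathsf{Norm}\,x'\|\le\frac{\|x-x'\|}{\sqrt{\|x\|\|x'\|}}\le\frac{1+C\gamma(1+|\zeta_0|)}{\sqrt{\|x\|\|x'\|}}\|w-w'\|.$$
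Uniformly in $w$ and $\mu$, we have $\|x\|^2=\|w+\mu\|^2+h^2+o(1)$ in probability. Anderson's inequality gives $\mathbb E\|x\|^{-8}\le C$. The expected factor is thus at most $(1+3h^2/4)^{-1/2}+o(1)$.

Truncation changes $Pf$ by an expectation over $\{Z\notin\mathcal C\}$. By the first inequality above and Hölder's inequality, this change has Lipschitz constant $o(1)\operatorname{Lip}f$. So $\rho=(1+h^2/2)^{-1/2}$ works.

For another kernel $P'$ with invariant law $\pi'$, we have $\pi'f-\pi f=\sum_{s\ge0}\pi'(P'-P)P^sf$. Together with (5), this gives the first two bounds.

For the third, run the chain in stationarity and write $f(w_t)-P^tf(w_0)$ as a sum of increments $(K-P)P^sf$. Each is conditionally a centered, $C\gamma\rho^s$-Lipschitz function of a Gaussian tensor. Sum their $L^j$ norms and let $t\to\infty$. Finally, $\pi_0^0$ is uniform by uniqueness and rotation invariance. ∎

**Lemma A.2 (Smoothed signal).** Let $S(\mu)=\pi_\mu(a^{p-1})$. Given $\varepsilon>0$, for sufficiently small $r_0$ and large $d$,
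$$|S(\mu)-\bar S(b)|\le\varepsilon|\bar S(b)|+d^{-p}.$$

*Proof.* Fix $M\asymp\log d$ with $\rho^M\le d^{-3p}$. Run (6) for $M$ steps from a point orthogonal to $w^\star$. Then $\mathbb Ea_M^{p-1}=S(\mu)+O(d^{-3p})$.

Put $\epsilon=r_0+d^{-1/4}$ and $\lambda=(1+h^2)^{-1/2}$. Outside an event of probability $e^{-c\sqrt d}$, the quantities $|\zeta_0|$, $|a(\boldsymbol\zeta)|$, $|\langle\boldsymbol\zeta,w\rangle|$ and $|\|\boldsymbol\zeta\|-\sqrt d|$ are at most $d^{1/4}$ at every step. Then $\|x\|=\lambda^{-1}+O(\epsilon)$, so
$$a_{j+1}=(\lambda+O(\epsilon))a_j+(\lambda+O(\epsilon))\big(b+h\,a(\boldsymbol\zeta_j)/\sqrt d\big).$$
Without the error terms, this autoregression has stationary law $\mathcal N(b/\vartheta,1/d)$. Subtracting the two recursions and summing a geometric series gives a variable $\bar a$ with this law such that
$$\|a_M-\bar a\|_{L^p}\le C\epsilon(|b|+d^{-1/2}).\tag{7}$$
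For odd $p$ this suffices, because $\bar S(b)\asymp(|b|+d^{-1/2})^{p-1}$.

For even $p$, run a second chain $w'_j$ with the same start and noise, and with $\mu'=\mu-2bw^\star$. Reflection symmetry gives $S(\mu')=-S(\mu)$. On the two good events, $\|w_j-w_j'\|\le C|b|$ and $|a'_j|\le C\epsilon$. Therefore
$$a_{j+1}-a'_{j+1}=\frac{a(x)-a(x')+a'_{j+1}(\|x'\|-\|x\|)}{\|x\|}=\lambda(a_j-a_j'+2b)+O(\epsilon|b|).$$
It follows that $a_M-a'_M=(1+O(\epsilon))\,2b/\vartheta$.

Now factor $a_M^{p-1}-(a_M')^{p-1}$ and apply (7) to both chains, with $\bar a'=\bar a-2b/\vartheta$. This gives
$$|S-\bar S|\le C\epsilon|b|(|b|+d^{-1/2})^{p-2}+d^{-p}.$$
The first term is at most $C\epsilon|\bar S(b)|$, with $C$ independent of $r_0$. ∎

**Lemma A.3 (Smoothed noise).** Put $\varrho=\|\mu\|+d^{-1/2}$ and $\Lambda=\sum_{0\le2j\le p-1}\varrho^{\,p-1-2j}d^{-j/2}$.

(i) Every order-$p$ tensor $T$ satisfies $\pi_\mu\|\xi(T,\cdot)\|^2\le C\Lambda^2\|T\|_F^2$.

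With high probability, the following also hold uniformly.

(ii) If $\|\mu'\|\le d^{-1/4}$, then
$$\|\pi^0_{\mu'}\bar\xi\|\le C\delta\kappa d^{-1/4},\qquad \|\pi_\mu\bar\xi-\pi^0_{\mu'}\bar\xi\|\le C\delta\big(\|\mu-\mu'\|+d^{-1/2}\big)^{p-1}.$$

(iii) For even $p$, there is a symmetric matrix $H$, independent of $\mu$, with $\|H\|_{\rm op}\le C\delta\kappa$ and the following property. If $\|\mu\|\le d^{-1/2}$, then for some $|\theta_1|,|\theta_2|\le C$,
$$\|\pi_\mu\bar\xi-H(\theta_1bw^\star+\theta_2\mu^\perp)\|\le C\delta\kappa/d.$$

*Proof.* Take a three-dimensional space $\mathcal V$ containing $w^\star,\mu,\mu'$. Both $\pi_\mu$ and $\pi^0_{\mu'}$ are invariant under orthogonal maps fixing $\mathcal V$ pointwise. Under either law,
$$w=u+\sqrt{1-\|u\|^2}\,\omega,$$
where $u\in\mathcal V$ and $\omega$ is an independent uniform unit vector in $\mathcal V^\perp$. Let $u,u'$ be independent projections under the two laws. Lemma A.1 gives
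$$\|u\|_{L^j}\le C_j\varrho,\qquad \|u-u'\|_{L^j}\le C_j(\|\mu-\mu'\|+d^{-1/2}).\tag{8}$$

*Proof of (i).* For an order-$i$ tensor $B$, Wick's formula writes $\mathbb E\langle B,\omega^{\otimes i}\rangle^2$ as $O(d^{-i})$ times a sum over pairings. A pairing takes at most $\lfloor i/2\rfloor$ traces in each copy of $B$. Each trace multiplies the Frobenius norm by at most $\sqrt d$. The expectation is thus at most $Cd^{-\lceil i/2\rceil}\|B\|_F^2$.

Expanding $w^{\otimes(p-1)}$ now gives the bound $C\sum_i\varrho^{2(p-1-i)}d^{-\lceil i/2\rceil}\|T\|_F^2$. Since $\varrho^2\ge1/d$, each odd term is dominated by the preceding even one.

*Proof of (ii).* Let $T_j=\bar Z^s[I^{\otimes j}]$, and define $T_j'$ likewise with the projection onto $\mathcal V^\perp$ in place of $I$. Lemma A.7 gives $\|T_j\|_{\rm op}\le Cd^{j/2}\sqrt{d/n}$. The projection is $I$ minus three rank-one terms, so for every $\mathcal V$,
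$$\|T_j'-T_j\|_{\rm op}\le Cd^{(j-1)/2}\sqrt{d/n}.$$
Averaging over $\omega$ gives
$$F(u):=\mathbb E_\omega\bar\xi(w)=\sum_jt_j(1-\|u\|^2)^j\,T_j'[u^{\otimes(p-1-2j)}],\qquad t_j\asymp d^{-j},\tag{9}$$
where $t_j$ depends only on $j,p,d$. Consequently,
$$\|F(u)\|\le C\sqrt{d/n}\,(\|u\|+d^{-1/4})^{p-1},$$
$$\|F(u)-F(u')\|\le C\sqrt{d/n}\,\|u-u'\|(\|u\|+\|u'\|+d^{-1/4})^{p-2}.$$
Take expectations, using (8) and $\sqrt{d/n}\le\delta d^{-(p-2)/4}$.

*Proof of (iii).* Set $H=t_jT_j$ with $j=(p-2)/2$. By (8) and (9), $\mathbb E\|F(u)-Hu\|\le C\delta\kappa/d$. By symmetry, $\mathbb Eu=\pi_\mu w$ lies in the span of $w^\star$ and $\mu^\perp$. Its first component vanishes when $b=0$, and its second vanishes when $\mu^\perp=0$. It is $C$-Lipschitz in $\mu$, which bounds $\theta_1$ and $\theta_2$. ∎

We next pass from fresh to reused samples. Let $U_\mu=\sum_{j<M}\widehat P^j\widehat G$, so that $\|U_\mu\|_\infty\le2M$. Call an index $i$ *regular at $w$* if $\xi=\xi(Z_i,w)$ satisfies
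$$|a(\xi)|\le d^{1/4},\qquad |\langle\xi,w\rangle|\le d^{1/4},\qquad \gamma^2\|\xi\|^2\ge h^2/2.$$

**Lemma A.4 (Averaging under data reuse).** With high probability, for all $\mu,\mu'$ and all unit vectors $w,e$:

(i) $\|\widehat P^M\widehat G(w)-\pi_\mu\widehat G\|\le L\left(\dfrac{\Lambda}{\sqrt n}+\dfrac{1+\sqrt d\|\mu\|+d/\sqrt n}{n}\right)$.

(ii) $\|U_\mu(w)-U_{\mu'}(w)\|\le L(\|\mu-\mu'\|+d^{-p})$.

(iii) For a uniform index $i$, the variance of $\langle e,G_i(w)+K_iU_\mu(w)\rangle$ lies in $[1/(2p),2]$.

(iv) At most $nd^{-1/5}$ indices are irregular at $w$.

*Proof.* Let $q=2\lceil d\log^2d\rceil$. By (5), the random functions of $(w,\mu,e)$ estimated below are $d^{O(1)}$-Lipschitz. A net of inverse-polynomial mesh has $e^{O(d\log d)}$ points. By Markov's inequality, our pointwise $L^q$ bounds therefore hold uniformly with high probability, up to a constant factor. Vector quantities are tested against $e$.

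*Step 1: high-order terms.* Put $\Delta=\widehat P-P$. For $j\le M$, expand $\widehat P^j$ into words
$$\mathsf W=P^{s_0}\Delta P^{s_1}\cdots\Delta P^{s_r}.$$
There are at most $M^r$ words of order $r$. We claim that if $|f|\le1$ and $f$ depends on at most one sample $Z_l$, then
$$\|\mathsf Wf(w)\|_{L^q}\le(Crq/n)^{r/2}.\tag{10}$$
Indeed, $\mathbb E(\mathsf Wf)^q$ is an average over sequences of $rq$ indices, with each term at most $2^{rq}$ in absolute value. A term vanishes if an index $i\ne l$ occurs exactly once, because $\mathbb E(K_i-P)=0$.

The remaining sequences use at most $N=rq/2$ values other than $l$. There are at most $\binom nN(N+1)^{2N}\le(CnN)^N$ of them, which proves (10).

We have $CM^3q/n\le d^{-1/3}$. Applying (10) to each $G_l$ shows that all words of order above $8p$ together contribute at most $d^{-p}$ to $\widehat P^j\widehat G$.

In each remaining word, replace $\mu$ by $\mu'$ one operator at a time. By (5) and Lemma A.1, each replacement costs $C\|\mu-\mu'\|$. This proves (ii).

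*Step 2: low-order terms.* Take $j=M$ and $r\le8p$. Replacing $P^{s_0}$ by $\pi_\mu$ costs at most $C\rho^{M-r}$. The word of order zero gives $\pi_\mu\widehat G$. For $r\ge1$ and $I=(i_1,\dots,i_r)$, write
$$\mathsf W_I=\pi_\mu(K_{i_1}-P)P^{s_1}\cdots(K_{i_r}-P)P^{s_r}.$$
We must bound the average of $\mathsf W_I\widehat G$ over $I$. Tuples with a repeated index contribute $O(1/n)$.

Let $\widehat G_{I^c}$ average the gradients outside $I$. The average over distinct tuples is $\frac{n-r}nX_1+\frac1nX_2$, where
$$X_1=\operatorname{avg}_I\mathsf W_I\widehat G_{I^c},\qquad X_2=\operatorname{avg}_I\sum_{l\in I}\mathsf W_IG_l.$$

For $X_1$ we use Hoeffding's blocking [21]. Split a permutation of the samples into $N=\lfloor n/(2r)\rfloor$ tuples $I_t$ and a remainder $I'$. Then $X_1$ is the average over permutations of $N^{-1}\sum_t\mathsf W_{I_t}\widehat G_{I'}$.

Condition on all samples except the first of each tuple. The summands are then independent and centered. By Lemma A.3(i), each is a $C\gamma\Lambda\operatorname{Lip}(\widehat G_{I'})$-Lipschitz function of its remaining Gaussian tensor. Lemma A.7 gives $\|\operatorname{Lip}\widehat G_{I'}\|_{L^q}\le C$. Hence
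$$\|\langle e,X_1\rangle\|_{L^q}\le C\gamma\Lambda\sqrt{q/n}\le L\Lambda/\sqrt n.$$

The term $X_2$ is a U-statistic with kernel bounded by $C\sqrt d$. The same blocking bounds its centered $L^q$ norm by $C\sqrt{dq/n}\le Ld/\sqrt n$.

With $\mu=0$ and no spike, $\mathbb EX_2$ is rotation invariant and hence zero. Restore $\mu$ and the spike one factor at a time. By (5) and Lemma A.1, each of the $O(M)$ replacements costs $C\sqrt d(\|\mu\|+d^{-1/2})$. Summing over the at most $L$ words proves (i).

*Step 3: one-step statistics.* By Bernstein's inequality, the empirical variance of $\langle e,G_i(w)\rangle$ is uniformly within $o(1)$ of $(1+(p-1)\langle e,w\rangle^2)/p$.

By (10) and the bound on $\bar\xi$, the function $\langle e,U_\mu\rangle$ is uniformly within $o(1)$ of the deterministic function $f=a(e)\sum_{j<M}P^j(a^{p-1})$. This function is $C$-Lipschitz, so $\mathbb E(K_if-Pf)^2\le C/d$. Hoeffding's inequality makes the corresponding empirical mean uniformly $o(1)$. This proves (iii).

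The indicator of irregularity is dominated by a 1-Lipschitz, $[0,1]$-valued function of $\xi$ with mean $O(1/d)$. Its empirical mean is uniformly at most $C\sqrt{q/n}\le d^{-1/5}$, proving (iv). ∎

For even $p$, define the Krylov seminorm
$$\|x\|_*=\sup_{j\ge0}|\langle v_j,x\rangle|,\qquad v_j=\big(H/(2\|H\|_{\rm op})\big)^jw^\star.$$
It satisfies $|a(x)|\le\|x\|_*\le\|x\|$, $\|x^\perp\|_*\le2\|x\|_*$ and $\|Hx\|_*\le2\|H\|_{\rm op}\|x\|_*$.

Let $k_0$ be the first time that $\|\mu_k\|>r_0/2$.

**Lemma A.5 (Slow recursion).** There are vectors $y_k$ with $\|y_0\|\le2M\beta$ such that, with high probability, up to time $\min(k_0,d^A)$,
$$y_{k+1}=(1-\alpha)y_k+\beta\big(S(\mu_k)w^\star+R_k\big),\qquad \|R_k\|\le C\delta(\|y_k\|+d^{-1/2})^{p-1}.\tag{11}$$
Moreover, $\|\mu_k-y_k\|\le2d^{-1/4}$ and $b_k-a(y_k)=o(d^{-1/2})$.

For even $p$, we further have $\|\mu_k-y_k\|=o(d^{-1/2})$ and $\|\mu_k-y_k\|_*=o(1/d)$. Whenever $\|\mu_k\|\le d^{-1/2}$,
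$$\|R_k\|_*\le L\delta\kappa(\|y_k\|_*+1/d).\tag{12}$$

*Proof.* We use a finite Poisson corrector, as in stochastic approximation [22]. Set
$$\widetilde\mu_k=\mu_k+\beta U_{\mu_k}(w_k).$$
Let $\Xi_{k+1}$ be $G_{i_k}(w_k)+U_{\mu_k}(w_{k+1})$ minus its conditional mean given the data and the past. Set $\Xi_{k+1}=0$ for $k\ge k_0$.

We have $\widehat G+\widehat PU_\mu=U_\mu+\widehat P^M\widehat G$ and $\|\mu_{k+1}-\mu_k\|\le C\beta\sqrt d$. Lemma A.4(ii) therefore gives
$$\widetilde\mu_{k+1}=(1-\alpha)\widetilde\mu_k+\beta(D_k+\Xi_{k+1}),\qquad \|D_k-\widehat P^M_{\mu_k}\widehat G(w_k)\|\le L\kappa d^{-3/2}.\tag{13}$$

*Sampling noise.* Let $\nu_0=0$ and $\nu_{k+1}=(1-\alpha)\nu_k+\beta\Xi_{k+1}$. In a fixed unit direction, $\nu_k$ is a martingale sum with increments $O(\beta\sqrt d)$ and total conditional variance at most $2\beta^2/\alpha\asymp d^{-2}\log^{-4}d$. Apply Freedman's inequality to the coordinate vectors and, for even $p$, to $v_0,\dots,v_d$. With high probability, for all $k\le d^A$,
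$$\|\nu_k\|\le d^{-1/2}/\log d,\qquad \|\nu_k\|_*\le1/(d\log d).\tag{14}$$

*Reference trajectory.* Let $\mu^0_0=0$ and
$$\mu^0_{k+1}=(1-\alpha)\mu^0_k+\beta\pi^0_{\mu^0_k}\bar\xi,$$
stopped if it leaves the ball of radius $d^{-1/4}$. By Lemma A.3(ii) and (4), it stays in this ball when $\delta$ is small. Its unconditional law is rotation invariant, so with high probability $|a(\mu^0_k)|\le d^{-3/4}\log d$ for all $k\le d^A$. For even $p$, the field $\bar\xi$ is odd, and $\mu_k^0\equiv0$.

*Remainder.* Define
$$y_k=\widetilde\mu_k-\nu_k-\mu_k^0,\qquad R_k=D_k-S(\mu_k)w^\star-\pi^0_{\mu_k^0}\bar\xi.$$
The recursion and the comparisons between $y_k$ and $\mu_k$ follow.

Put $t=\|y_k\|+d^{-1/2}$. Then $\|\mu_k-\mu^0_k\|\le t$, and
$$\Lambda\le C(d^{1/4}t)^{p-1},\qquad 1+\sqrt d\|\mu_k\|+d/\sqrt n\le Cd^{3/4}t.$$
The error in Lemma A.4(i) is thus at most $L\delta d^{-1/4}t^{p-1}$. Adding Lemma A.3(ii) and (13) proves (11).

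For even $p$ and $\|\mu_k\|\le d^{-1/2}$, we have $\Lambda\le Cd^{-p/4}$ and $d\le\sqrt n$. The error in Lemma A.4(i) is then at most $L\delta\kappa/d$. Lemma A.3(iii) and the properties of the seminorm give (12). ∎

**Lemma A.6 (Locking).** Suppose $b_{k_0}\ge r_0/3$ and $\|\mu_{k_0}^\perp\|\le2\sqrt\delta$, with $\delta$ sufficiently small. With high probability, $\|w_{k+1}-w^\star\|^2\le Cd/n$ for all $k_0+1/\alpha\le k\le d^A$.

*Proof.* Call $\mu$ *aligned* if $b\ge r_0/4$ and $\|\mu^\perp\|\le h^2b/100$. Consider a regular step from $w$ with aligned $\mu$, and write $a=a(w)$. The vector $x$ before normalization satisfies $a(x)=a+b+o(1)$ and $\|x\|\le2+2b$.

- If $a\ge-b/2$, the new overlap is at least $b/(6+6b)\ge c_1:=r_0/30$.
- If $a<-b/2$, then $b\le2$. Regularity gives $\|x^\perp\|^2\ge1-a^2+h^2/3$ and $a(x)\ge a$. The new overlap is at least $a/\sqrt{1+h^2/3}$.

Thus, for a constant $J$, any $J$ consecutive regular steps with aligned $\mu$ end at overlap at least $c_1$.

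Put $\lambda_k=(1-\alpha)^{k-k_0}$ and $\beta_{k,j}=\beta(1-\alpha)^{k-1-j}$. Unrolling (2),
$$\mu_k=\lambda_k\mu_{k_0}+\sum_{j=k_0}^{k-1}\beta_{k,j}G_{i_j}(w_j),\qquad \Theta_k:=\sum_j\beta_{k,j}=\frac{1-\lambda_k}\tau.$$
Since $\sum_j\beta_{k,j}^2\le Cd^{-2}\log^{-4}d$, Freedman's inequality gives two facts with high probability, for all $k\le d^A$. Replacing every $G_{i_j}$ by $\widehat G$ changes the sum by $o(1)$. By Lemma A.4(iv), the irregular steps have total weight at most $d^{-1/5}\Theta_k+o(1)$.

Suppose alignment holds at times $k_0,\dots,k-1$. Then $a_j\ge c_1$ outside a set of total weight $o(1+\Theta_k)$. Since $1/\tau\to\infty$,
$$b_k\ge\lambda_kr_0/3+2c\,\Theta_k-o(1)\ge r_0/4+c\,\Theta_k,$$
$$\|\mu_k^\perp\|\le2\sqrt\delta+C\sqrt{d/n}\,\Theta_k+o(1).$$
So $\mu_k$ is aligned, and induction gives these bounds throughout.

For $k\ge k_0+1/\alpha$ we have $\Theta_k\ge1/(2\tau)$. Hence
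$$\|w_{k+1}-w^\star\|\le C(\|\mu_k^\perp\|+2)/b_k\le C(\sqrt{d/n}+\tau).$$
Finally, $\tau\asymp\kappa\le\sqrt{d/n}$ because $n\le d^{p-1}$. ∎

**Proof of Theorem 5.2.** Write $z_k=a(y_k)$.

*Part 1: recovery.* By (4), there is $\varepsilon>0$ with $\tau b\le(1-4\varepsilon)\bar S(b)$ for all $b\ge0$. Choose $r_0$ by Lemma A.2. Then
$$S(\mu)-\tau b\ge3\varepsilon\bar S(b)-d^{-p}\tag{15}$$
for $b\ge0$. For odd $p$, this also holds for $b<0$. For even $p$, choose $\delta$ so that $L\delta\le\log^{-5}d$ in (12). Steps 1 and 2 are needed only for even $p$.

*Step 1: leaving the saddle.* As long as $|z_k|\le d^{-1/2}/4$, induction in (11) gives
$$\|y_k^\perp\|\le C\delta d^{-1/2}.\tag{16}$$
Hence $\|\mu_k\|\le d^{-1/2}$, and (12) applies.

Let $\sigma$ be the first time that $|z_k|\ge1/d$, or (14) fails, or $k\ge d^A$. Before $\sigma$, induction with (12) gives
$$\|y_{k+1}^\perp\|_*\le\frac C{d\log^5d},\qquad |a(R_k)|\le\frac{C\kappa}{d\log^5d}.$$
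By (13), the variable $\widetilde b_k=a(\widetilde\mu_k)$ satisfies
$$\widetilde b_{k+1}=\widetilde b_k+\beta\big(S(\mu_k)-\tau\widetilde b_k+a(R_k)+a(\Xi_{k+1})\big).$$
Here $|\widetilde b_k|\le2/d$, $|\widetilde b_k-b_k|\le2M\beta$ and $|S(\mu_k)|\le C\kappa/d$. By (15) and reflection, $b_k(S(\mu_k)-\tau b_k)\ge-d^{-p}|b_k|$. Using (4), we obtain
$$\widetilde b_k\big(S(\mu_k)-\tau\widetilde b_k+a(R_k)\big)\ge-o(\beta).$$
Lemma A.4(iii) now gives $\mathbb E_k\widetilde b_{k+1}^2\ge\widetilde b_k^2+\beta^2/(3p)$.

Since $|\widetilde b_\sigma|\le3/d$, optional stopping conditional on the data yields
$$\mathbb E\sigma\le C/(d\beta)^2\le Cd^p\log^8d.$$
With high probability, therefore, $\sigma\le d^p\log^{8.5}d$ and $|z_\sigma|\ge1/d$. Replacing $w^\star$ by $-w^\star$ if needed, assume $z_\sigma>0$.

*Step 2: linear growth.* Put $V_k^*=z_k-\|y_k^\perp\|_*$, so that $V^*_\sigma\ge1/(2d)$. While $V_k^*\ge1/(2d)$ and $z_k\le d^{-1/2}/4$, Lemma A.5 and (15) give
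$$b_k=(1+o(1))z_k,\qquad S(\mu_k)-\tau z_k\ge c\kappa z_k,\qquad \|R_k\|_*=o(\kappa z_k).$$
Thus $V^*_{k+1}\ge(1+c\alpha)V_k^*$. Within $C\alpha^{-1}\log d$ steps, $z_k$ exceeds $d^{-1/2}/4$, and (16) still holds at that time.

*Step 3: nonlinear growth.* Put $V_k=z_k-\delta^{-1/2}\|y_k^\perp\|$. For odd $p$, start at time zero, when $|V_0|=o(d^{-1/2})$. For even $p$, start at the end of Step 2, when $V_k\ge d^{-1/2}/8$.

Suppose $k<k_0$ and $V_k$ is at least its starting value. With $t_k=|z_k|+d^{-1/2}$, we then have $\|y_k\|\le Ct_k$ and $\bar S(b_k)\ge ct_k^{p-1}$. By (11) and (15), for small $\delta$,
$$V_{k+1}-V_k\ge\beta\big(c-C\sqrt\delta-o(1)\big)t_k^{p-1}\ge c'\alpha(V_k+d^{-1/2}).$$
So $V_k$ keeps increasing, and $k_0$ occurs within $C\alpha^{-1}\log d$ further steps. At that time $\|\mu^\perp_{k_0}\|\le2\sqrt\delta$, and hence $b_{k_0}\ge r_0/3$.

Lemma A.6 completes the proof of recovery, since $k_0+1/\alpha+1\le d^p\log^9d$.

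*Part 2: failure.* By (4), there are constants $x_0,\varepsilon>0$ such that $\bar b=x_0/\sqrt d$ satisfies $\bar S(\bar b)\le(1-3\varepsilon)\tau\bar b$. Choose $r_0$ by Lemma A.2.

The function $|\bar S(b)|$ is increasing in $|b|$. If $\|y_k\|\le\bar b$, then for small $\delta$,
$$|S(\mu_k)|+\|R_k\|\le(1+\varepsilon+o(1))\bar S(\bar b)+C\delta\tau\bar b\le\tau\bar b.$$
By (11), $\|y_{k+1}\|\le(1-\alpha)\bar b+\beta\tau\bar b=\bar b$. With high probability, therefore, $\|\mu_k\|\le3d^{-1/4}$ for all $k\le d^A$. For $\chi=0$ this bound is immediate.

On a regular step with such a $\mu_k$, the vector before normalization has squared norm at least $1+h^2/3$ and overlap $a_k+o(1)$. Let $\mathcal A_k$ be the event that Lemma A.4(iv) holds and $\|\mu_j\|\le3d^{-1/4}$ for all $j\le k$. Uniformly in $k$,
$$\mathbb E\big[|a_{k+1}|\mathbf 1_{\mathcal A_{k+1}}\big]\le(1+h^2/3)^{-1/2}\,\mathbb E\big[|a_k|\mathbf 1_{\mathcal A_k}\big]+o(1).$$
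Iterating and adding $\mathbb P(\mathcal A_k^c)=o(1)$ proves the claim. ∎

### A.1 Useful Lemmas

**Lemma A.7 (Standard concentration bounds [21, 23, 24]).**

1. A $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-sub-Gaussian about its mean.
2. Let $2\le q\le N$. The average of $N$ independent centered variables with sub-Gaussian or sub-exponential norm at most $\sigma$ has $L^q$ norm at most $C\sigma\sqrt{q/N}$.
3. Let $T$ be an order-$j$ random tensor whose evaluations on unit vectors are centered and $\sigma$-sub-Gaussian. A union bound over a net of constant mesh gives $\mathbb P(\|T\|_{\rm op}>C_j\sigma\sqrt{d+t})\le e^{-t}$.
4. (Freedman.) If martingale differences $X_j$ satisfy $|X_j|\le B$ and have total conditional variance at most $v$, then
$$\mathbb P\Big(\Big|\sum_jX_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(v+Bt)}\Big).$$
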